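# Election Manipulation on Social Networks: A Simpler Proof of Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulator spreads news on a social network to increase her candidate's margin of victory in a plurality election. Castiglioni, Ferraioli, Gatti, and Landriani proved that, unless P = NP, the best increase obtainable by seeding cannot be approximated within any factor when there are at least three candidates and the budget is too small to convert some voter. We give a simpler proof of this theorem, by a direct reduction from Vertex-Cover in which the margin grows if and only if exactly one voter changes her vote. All cycles in our networks have length two. With three candidates, cycles cannot be avoided, since acyclic networks admit an inverse-linear approximation. We also give short proofs of the same authors' inapproximability results for edge removal and edge addition with unlimited budget.

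## 1. Introduction

News shared on a social network can change how its readers vote. Anyone who can pay users to post, or who controls the links among them, can therefore try to steer an election. The study of *election control through social influence* asks whether such an intervention can be planned efficiently.

Castiglioni, Ferraioli, Gatti, and Landriani [1] give a negative answer in the worst case when news may support or attack any candidate. Their main theorem [1, Theorem 1] concerns seeding with at least three candidates and a budget too small to convert the most reluctant voter. It excludes every positive approximation ratio, unless P = NP. We show that this theorem follows from a short parity argument.

### 1.1. Main Related Works

Kempe *et al.* [2] prove that influence maximization under the independent cascade model is NP-hard, using the incidence graph of a covering problem as the network. Wilder and Vorobeychik [3] apply this diffusion model to elections, with news about a single candidate. They approximate the increase in the margin of victory within a constant. They also show that the probability of victory is inapproximable, because it is hard to tell whether its optimum is zero. Corò *et al.* [4] extend the approximation results to scoring rules and threshold dynamics. Abouei Mehrizi and D'Angelo [5] prove inapproximability for multi-winner elections.

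The closest works are [1] and its precursor [6], which treats a rank-based model. Both reduce from Set-Cover by the same mechanism, and we know of no other proof of the seeding theorem. Given $g$ sets, $n$ elements, and a target cover size $h$, the network in [1] consists of the incidence graph and two cliques, of sizes $n+h+1$ and $n+2g-h+3$. The manipulator moves the first clique from one rival to another. She then compensates by moving $n+h$ voters of the incidence graph the opposite way. The proof follows the votes through the three components to show that every improving solution has this form.

Some of the results of [1] on edges also appear in [7]. Our comparisons and theorem numbers refer only to the arXiv version of [1].

### 1.2. Original Contributions

Our main contribution is a new proof of the seeding theorem in its full generality (Theorem 1). It relies only on the NP-hardness of Vertex-Cover.

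We keep the incidence graph of [2] and three ideas of [1, 6]: the manipulator's candidate cannot win new votes, her two rivals start two votes apart, and strongly connected voters with equal scores move together. We discard the transfer and its compensation. In our instance, the voters who can move come in inseparable pairs, except for one *root*. The margin grows only if exactly one voter moves, so that voter must be the root. The root's message reaches every pair, and cancelling it at every pair requires a vertex cover.

Votes thus move in one direction only, and the network does not depend on $h$. The converse direction of the proof needs no analysis of which messages were sent. The networks are also more restricted, since pairs replace the large cliques. Proposition 1 shows that, with three candidates, no acyclic network would do unless P = NP.

We then give short independent proofs of the other results in Table 1.

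| Problem | Setting | Ratio excluded unless P = NP | Here | In [1] |
|---|---|---|---|---|
| Seeding | ≥ 3 candidates, budget too small to convert some voter | any | Thm 1 | Thm 1 |
| Edge removal | ≥ 2 candidates, arbitrary messages | any | Thm 2 | Thm 8 |
| Edge removal | ≥ 3 candidates, single-news-article messages | any constant | Thm 3 | Thm 7 |
| Edge addition | ≥ 2 candidates, arbitrary messages | any | Thm 4 | Thm 11 |
| Edge addition | ≥ 3 candidates, single-news-article messages | any | Thm 5 | Thm 10 |
| Seeding reoptimization | ≥ 3 candidates | any | Cor 1 | Thm 12 |

*Table 1. The results on edges hold with unlimited budget and unitary score distances. As in [1], edge-addition instances may give absent arcs probability zero.*

Theorems 2 and 4 share one new deterministic construction, whereas [1] uses two constructions, each with a random edge. Theorems 3 and 5 only streamline the reductions of [1]. We do not revisit the remaining results of [1], such as those on line graphs, on influence optimization, or on two candidates with single-news-article messages and finite budget.

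### 1.3. Structure of the Paper

Section 2 recalls the model, and Section 3 proves the main theorem. Sections 4, 5, and 6 treat edge removal, edge addition, and reoptimization. Section 7 closes with two questions.

## 2. Model and Problem Statement

We use the model of [1]. The candidates are $c_0,\dots,c_\ell$, and the manipulator supports $c_0$. The voters form a directed graph $G=(V,E,p)$ with $p\colon V\times V\to[0,1]$. We call the elements of $E$ *arcs*, to distinguish them from the edges of the graphs we reduce from.

Voter $v$ gives the candidates distinct nonnegative integer scores $\langle\pi_v(0),\dots,\pi_v(\ell)\rangle$. Score distances are *unitary* if every voter uses the scores $0,\dots,\ell$.

Each *seed* $s\in S\subseteq V$ sends a message $m_s\in\mathbb Z^{\ell+1}$. It consists of $|m_s(i)|$ news articles for or against each $c_i$, according to the sign of $m_s(i)$. Zero messages have no effect, so we assume that each seed sends at least one article. Messages are *single-news-article* if all seeds send the same message and it consists of one article.

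### 2.1. Diffusion and Preference Revision

The *live graph* contains each arc $(u,v)\in E$ independently with probability $p(u,v)$. A voter *hears* a seed if she is reachable from it in the live graph. In particular, each seed hears herself. The final score that $v$ gives to $c_i$ is

$$\pi_v(i)+\sum_{s\in S:\ v\text{ hears }s} m_s(i).$$

She votes for the candidate with the highest final score, and breaks ties in favor of the lowest initial score. The *margin of victory* is the number of votes for $c_0$ minus the largest number of votes for another candidate.

### 2.2. Election Control Problem

The *gain* of a manipulation is the expected increase it causes in the margin of victory. Each of the following problems asks to maximize the gain.

**Definition 1 (Election-Control-by-Seeding, ECS).** Given the network, the scores, and a budget $B\in\mathbb N$, choose seeds and messages with at most $B$ articles in total.

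**Definition 2 (Election-Control-by-Edge-Removal/Addition, ECER/ECEA).** Given the network, the scores, the seeds, their messages, and a budget $B\in\mathbb N\cup\{\infty\}$, remove (respectively, add) at most $B$ arcs. An added arc $(u,v)$ has the probability $p(u,v)$ given in the input.

A *$\rho$-approximation* always returns a feasible solution whose gain is at least $\rho$ times the optimum. Unless we say that it is constant, $\rho>0$ may depend arbitrarily on the size of the instance.

Such an algorithm returns a solution of positive gain exactly when one exists. If all probabilities are $0$ or $1$, the gain of that solution can be computed in polynomial time. To exclude every ratio, it therefore suffices to prove that the existence of a positive gain is NP-hard to decide on such instances.

## 3. Seeding Complexity

Let $\delta=\max_{v\in V,\,i\ne0}\{\pi_v(i)-\pi_v(0)\}$. Following [1], an ECS instance is *hard to manipulate* if $B<\delta$.

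Since $B$ articles change the difference between two scores by at most $B$, a lead of more than $B$ in a voter's scores can never be overturned.

### 3.1. Inapproximability Results

We reduce from the following NP-hard problem [8].

**Definition 3 (Vertex-Cover).** Given an undirected graph $Z=(X,N)$ with $n=|N|\ge1$ edges and an integer $h\ge0$, decide whether some set of at most $h$ vertices contains an endpoint of every edge.

**Theorem 1.** *Fix any number of candidates, at least three. Unless P = NP, for no $\rho>0$, even depending on the instance size, is there a polynomial-time $\rho$-approximation for hard-to-manipulate ECS instances. This holds even if all arcs have probability one and every strongly connected component has at most two voters.*

*Proof.* Consider three candidates first. Given a Vertex-Cover instance, set $B=h+1$ and create the following voters.

- *Swing voters:* a root $r$, and two twins $e',e''$ for each edge $e\in N$. All have scores $\langle0,B+2,B+1\rangle$.
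- *Firm voters:* the vertices $x\in X$, with scores $\langle B+2,1,0\rangle$, and $2n-1$ isolated voters, with scores $\langle0,1,B+2\rangle$.

For each edge $e=\{x,y\}$, create the following five arcs, all of probability one:

$$r,\ x,\ y\ \longrightarrow\ e'\ \rightleftarrows\ e''.$$

Here $\delta=B+2>B$. Firm voters never change their vote, and swing voters can only move from $c_1$ to $c_2$. If $t$ of them move, the gain is

$$(2n+1)-\max\{2n+1-t,\ 2n-1+t\}=\min\{t,\ 2-t\}.\tag{1}$$

Hence the gain is positive if and only if exactly one voter moves. We show that this is achievable if and only if $Z$ has a vertex cover of size at most $h$.

**(If)** Let $r$ send one article for $c_2$, and let each vertex of the cover send one article for $c_1$. The root moves to $c_2$, by the tie-breaking rule. Every twin receives one article for $c_2$ and at least one for $c_1$, so she stays.

**(Only if)** Suppose that exactly one voter moves. The two twins of an edge hear the same seeds and vote alike, so the voter who moves is $r$. No arc enters $r$, so she is a seed, and there are at most $h$ other seeds.

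For each edge $e$, the twin $e'$ has the same initial scores as $r$ and hears $r$, yet votes differently. She must therefore hear a second seed, which is an endpoint of $e$ or a twin of $e$. Take the seeded vertices and, for each seeded twin, one endpoint of her edge. This is a vertex cover of size at most $h$.

For $\ell+1>3$ candidates, raise all the scores above by $\ell-2$ and give $c_3,\dots,c_\ell$ the scores $0,\dots,\ell-3$. These candidates trail every voter's favorite by more than $B$. They never receive a vote, so the argument is unchanged. ∎

As in [1], the reduction can also separate a tie from a victory. Add or delete isolated vertices of $Z$ until $|X|=2n+1$. The initial margin is then zero, and $c_0$ can be made the unique winner exactly when the cover exists.

### 3.2. Approximation Results

The twins form the only cycles in our network. With three candidates, some cycles are necessary for Theorem 1.

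**Proposition 1.** *With exactly three candidates and an acyclic network, ECS has a polynomial-time $\frac{1}{2|V|}$-approximation.*

*Proof.* No gain exceeds $2|V|$. It therefore suffices either to find a solution of gain at least one, or to establish that the empty solution is optimal.

Suppose some voter's favorite is a rival who leads $c_0$ by at most $B$. Let that voter send $B$ articles for $c_0$. She moves to $c_0$ and no rival acquires a vote, so the gain is at least one.

Otherwise no voter can ever move to $c_0$. Let $c_1$ and $c_2$ initially have $a$ and $b$ votes, with $a\ge b$ without loss of generality. Let $W$ be the set of voters $v$ who vote for $c_1$ and have $\pi_v(1)-\pi_v(2)\le B$. Only these voters can leave $c_1$.

The two rivals always keep at least $a+b$ votes in total. So if $a\le b+1$ or $W=\emptyset$, some rival always has at least $a$ votes, and the empty solution is optimal.

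In the remaining case, let the last voter of $W$ in a topological order send $B$ articles against $c_1$. No other voter of $W$ hears her, so she alone moves, from $c_1$ to $c_2$. Since $a\ge b+2$, the gain is one. ∎

## 4. Edge Removal Complexity

Here and in Section 5, all arcs we describe have probability one and all articles are positive. Additional candidates can therefore be placed at the bottom of every ranking, where they receive no votes. We describe only the smallest number of candidates.

For Vertex-Cover, we now assume that $Z$ has no isolated vertices, that $h<|X|$, and that $h\le n-2$. This preserves NP-hardness. Indeed, isolated vertices can be deleted, a cover always exists if $h\ge\min\{|X|,n\}$, and for $h=n-1$ a cover exists exactly when two edges meet.

**Observation 1.** *The graph $Z$ has a vertex cover of size at most $h$ if and only if there are $Y\subseteq X$ and $D\subseteq N$ such that every edge of $D$ has an endpoint in $Y$ and*

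$$|D|\ge|Y|+n-h.\tag{2}$$

Given a cover $Y$, take $D=N$. Conversely, add to $Y$ one endpoint of each of the $n-|D|$ edges outside $D$.

**Theorem 2.** *Unless P = NP, ECER with arbitrary messages has no polynomial-time $\rho$-approximation for any $\rho>0$. This holds for any fixed number of at least two candidates, even with unlimited budget, unitary score distances, and a deterministic acyclic network.*

*Proof.* The voters are the edges of $Z$, the vertices of $Z$, and one more voter $z$. All have scores $\langle1,0\rangle$. Thus a voter chooses $c_0$ exactly when she receives at least as many articles for $c_0$ as for $c_1$.

Each edge sends one article for $c_0$, each vertex sends one for $c_1$, and $z$ sends $n-h$ for $c_1$. The arcs are $e\to x$ for every endpoint $x$ of an edge $e$, and $x\to z$ for every $x\in X$.

After any removal, let $Y$ and $D$ be the sets of vertices and edges that $z$ hears. Every edge of $D$ has an endpoint in $Y$, and $z$ votes for $c_0$ exactly when (2) holds.

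Initially $z$ votes for $c_1$, since $|X|>h$. Everyone else votes for $c_0$, since each vertex hears an edge. A positive gain therefore requires (2), and a cover of size at most $h$ exists by Observation 1.

Conversely, given such a cover, remove $x\to z$ for every $x$ outside it. Then $z$ moves to $c_0$ and nobody else is affected. ∎

For single-news-article messages we use the voter types of [1]. There is one seed $s$, with scores $\langle0,1,2\rangle$, who sends one article for $c_2$. A voter of *type 0* has scores $\langle2,0,1\rangle$, and a voter of *type 1* has scores $\langle0,2,1\rangle$. A voter of type $i$ chooses $c_2$ if she hears $s$, and $c_i$ otherwise.

We always add as many isolated type-1 voters as there are other voters, so that $c_1$ remains a strongest rival. Up to an additive term that the manipulator cannot affect, the margin is then

$$\#\{\text{type-1 voters hearing }s\}-\#\{\text{type-0 voters hearing }s\}.\tag{3}$$

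The next proof also uses Zuckerman's theorem [9]: for every $\varepsilon>0$, it is NP-hard to approximate the maximum independent set of a graph $(X,N)$ within a factor $|X|^{1-\varepsilon}$.

**Theorem 3.** *Unless P = NP, ECER with single-news-article messages has no polynomial-time $\rho$-approximation for any constant $\rho>0$. This holds for any fixed number of at least three candidates, even with unlimited budget, unitary score distances, and a deterministic acyclic network.*

*Proof.* Given any graph $(X,N)$, make its vertices voters of type 0 and its edges voters of type 1. Create the arcs $s\to x$ for $x\in X$, and $x\to e$ for $x\in e$.

If a removal cuts off from $s$ exactly the vertices $U$ and the edges $F$, its gain is $|U|-|F|$ by (3). Every edge with both endpoints in $U$ lies in $F$. Deleting from $U$ one endpoint of each such edge leaves an independent set whose size is at least the gain.

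Conversely, if $U$ is independent, removing the arcs $s\to x$ for $x\in U$ has gain $|U|$. A $\rho$-approximation for ECER thus yields one for maximum independent set. ∎

## 5. Edge Addition Complexity

As in [1], we declare some absent arcs *available* and give them probability one. All other absent arcs have probability zero, so adding them has no effect.

**Theorem 4.** *Unless P = NP, ECEA with arbitrary messages has no polynomial-time $\rho$-approximation for any $\rho>0$. This holds for any fixed number of at least two candidates, even with unlimited budget, unitary score distances, and probabilities in $\{0,1\}$.*

*Proof.* Take the instance of Theorem 2, with the arcs $x\to z$ absent but available. Since $n>h$, the only initial vote for $c_1$ is again that of $z$. A positive gain therefore requires (2), which yields a cover of size at most $h$. Conversely, adding $x\to z$ for every $x$ in such a cover moves $z$ to $c_0$ and affects nobody else. ∎

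**Theorem 5.** *Unless P = NP, ECEA with single-news-article messages has no polynomial-time $\rho$-approximation for any $\rho>0$. This holds for any fixed number of at least three candidates, even with unlimited budget, unitary score distances, and probabilities in $\{0,1\}$.*

*Proof.* Use the seed and the isolated voters that give (3). Make the vertices of $Z$ voters of type 0 and its edges voters of type 1, with arcs $x\to e$ for $x\in e$. Add a directed path of $n-h-1\ge1$ voters of type 0. The available arcs go from $s$ to the start of the path, and from the end of the path to each vertex.

Without the arc from $s$, the gain is zero. With it, the manipulator freely chooses the set $Y$ of vertices that hear $s$. The set $D$ of edges that hear $s$ then consists of those with an endpoint in $Y$. By (3), the gain is $|D|-|Y|-(n-h-1)$, which is positive exactly when (2) holds. Observation 1 completes the proof. ∎

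## 6. Reoptimization Complexity

In the reoptimization variant of ECS [1], the input is an instance, an optimal solution to it, and a new probability for one arc. The task is to solve the modified instance.

**Corollary 1.** *For any fixed number of at least three candidates, ECS reoptimization has no polynomial-time $\rho$-approximation for any $\rho>0$, unless P = NP.*

*Proof.* In the instance of Theorem 1, choose one edge $e$ and give the arc $e''\to e'$ probability zero. One article for $c_2$ sent by $e''$ now moves her alone. This solution is optimal by (1), which holds whatever the arcs are. Changing the probability back to one gives the instance of Theorem 1. ∎

## 7. Conclusions and Future Work

With at least three candidates, the inapproximability of seeding comes down to the difficulty of moving exactly one voter. Pairs of mutually connected voters suffice to make this task NP-hard.

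We leave two questions. Does Proposition 1 extend to every fixed number of candidates? Can Theorem 3 be strengthened to exclude every positive ratio?
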